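\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\Prob{{\mathbb P}}
\def\X{{\mathcal X}}
\def\A{{\mathcal A}}
\def\K{{\mathcal K}}
\def\PP{{\mathcal P}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\cost}{cost}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Low-Degree Lyapunov Certificates for Robust Population-Based Optimizers:\\
A Converse Theorem and Finite-Population Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
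\maketitle

\begin{abstract}
A modular analysis of a population-based optimizer verifies one Lyapunov inequality per operator for an infinite population, and then needs a separate approximation theorem for a finite one. We show that, for guarantees that tolerate contamination, the first step is always possible with a functional of low degree, and the second is then automatic. The operators produce an offspring from $r$ random parents by arbitrary measurable rules. We assume that offspring laws have relative entropy at most $H$ with respect to a fixed law, and that at most $e^H$ operators are available at each step. The parameter $H$ is at most linear in the dimension for bit strings and, up to a logarithm, for Gaussian mutation on a bounded domain. A guarantee degrades at most linearly under total-variation perturbations exactly when it has a Lyapunov functional that is Lipschitz in total variation. Our main theorem replaces any such $\Lambda$-Lipschitz functional by an average over $k$ individuals with the same Lipschitz constant. The dissipation bound of every operator, taken to be an $r$-individual average of oscillation at most $\Lambda$, is preserved up to $3\Lambda(r^2H^2/k)^{1/4}$. Approximating the original functional can instead require $k$ exponential in $H$. As a consequence, a population of size $N\ge r^4H^2$ obeys the guarantee at all times, with expected error $4\Lambda(r^4H^2/N)^{1/5}$ per generation. An example shows that degree and population size must grow at least linearly in $H$, up to logarithms.
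\end{abstract}

\section{Introduction}\label{sec:intro}
A population-based optimizer is assembled from operators such as selection, recombination, and mutation. In the infinite-population, or mean-field, model each operator is a map on probability laws. \citet{malo2026} propose to analyze an assembly one operator at a time. One chooses a Lyapunov functional, bounds the change that each operator causes, and adds the bounds. A finite evaluation budget follows if, in addition, the empirical population is known to stay close to its mean-field limit in Wasserstein distance.

This program raises two questions. The first is whether a suitable functional exists whenever the algorithm works. The functionals of \citet{malo2026} are averages $\int\Upsilon\,d\mu$ over a single individual, and their drift inequality is required in particular at point masses. Selection and blending do nothing to a population of identical individuals, so such a certificate proves only what one individual already achieves without them. To credit the population with anything, one needs a nonlinear functional, such as a transport distance or an entropy.

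The second question is what a nonlinear functional says about a finite population. A distance between a sample and its source is typically large until the sample size is exponential in the dimension. Comparing pedigrees avoids the dimension, but after $m$ generations an individual has up to $r^m$ ancestors, which makes the required population exponential in time. \citet{malo2026} single out the passage from state-law error to success probability as the open problem of their approach.

We answer both questions for \emph{robust} guarantees, those that lose at most $\Lambda\kappa$ when a fraction $\kappa$ of the population is replaced arbitrarily. Robustness is a natural requirement in modular design, since it says that the guarantee survives the addition of any other operator at a small rate. The right functionals turn out to be the polynomials
\[
V(\mu)=\int\Upsilon(x_1,\dots,x_k)\,\mu(dx_1)\cdots\mu(dx_k).
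\]
For operators with $r$ parents whose offspring carry at most $H$ nats of information, degree $k=O(r^2H^2\delta^{-4})$ certifies every robust guarantee up to an error $\Lambda\delta$ per generation. A certificate of degree $k$ in turn applies to populations of size proportional to $k$. On $\{0,1\}^d$ the mean-field model has $2^d$ variables, while the degree is quadratic in $d$.

\paragraph{Contributions.}
The positive results assume finite-parent operators and the information bound of Assumption~\ref{ass:info}. They require no continuity of the objective or of the operators.
\begin{enumerate}[label=(\arabic*),leftmargin=*,itemsep=2pt]
\item \emph{Converse Lyapunov principle} (Section~\ref{sec:converse}). Every robust guarantee has a polynomial certificate that satisfies one inequality per operator, has the same Lipschitz constant, and loses $3\Lambda(r^2H^2/k)^{1/4}$ at degree $k$ (Theorem~\ref{thm:main}). For bounded jump generators, one polynomial serves all their nonnegative combinations (Theorem~\ref{thm:generator}).
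\item \emph{Finite evaluation budgets} (Section~\ref{sec:finite}). Any certificate that is Lipschitz in total variation transfers to finite populations with no approximation hypothesis (Theorem~\ref{thm:finite}). If a mean-field run of $m$ generations puts mass $p$ on the target under every contamination of total size $\kappa$, then a population polynomial in $r,H,m,1/\kappa,1/p$ finds the target with high probability (Corollary~\ref{cor:budget}).
\item \emph{Limits} (Section~\ref{sec:limits}). Degree and population size must grow almost linearly in $H$ (Proposition~\ref{prop:lower}), and robustness cannot be dropped.
\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:setup} defines operators and certificates. Sections~\ref{sec:converse}--\ref{sec:limits} state the results with the short proofs, and Section~\ref{sec:discussion} lists the limitations. The remaining proofs are in Appendices~\ref{app:main}--\ref{app:finite}.

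\section{Related Work and Scope}\label{sec:related}

\subsection{Closest finite-population frameworks}
Our starting point is the Lyapunov principle, the operator-wise closure, and the budget criterion of \citet[Theorem~5.2, Proposition~5.3, Corollary~6.1]{malo2026}. They treat unbounded functionals and diffusion generators, which we do not. They prove no converse, and the approximation of the state law is an input to their criterion.

Estimates of that kind are proved by \citet{borghi2026a,borghi2026b} for genetic algorithms and replicator--mutator systems, in bounded transport distances. For a law with a density on $\R^d$, such a distance to an $N$-point measure cannot decay faster than $N^{-1/d}$ \citep{dudley1969}. Pedigree arguments \citep{graham1997} are free of the dimension, with constants exponential in time. Time-uniform estimates for fixed observables \citep{mischler2013,delarue2025} use differentiability and stability of the mean-field flow with respect to its initial law, and can give better rates in $N$ than ours. We use only a one-sided inequality for a Lipschitz functional.

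In discrete spaces, the level-based theorem of \citet{corus2018} gives sharper bounds when progress is measured by the mass of level sets. \citet{rabani1998} show that small populations simulate crossover without selection. For general two-parent operators, simulating the exact mean-field model is PSPACE-complete \citep{arora1994}, so a general transfer theorem needs some further hypothesis.

\subsection{Converse Lyapunov theorems}
The equivalence between robustness and a Lipschitz certificate (Proposition~\ref{prop:storage}) is the available-storage construction of \citet{willems1972}; see \citet{lin1996} for smooth converse theorems. \citet{tobasco2018} use minimax duality to show that auxiliary functions give sharp bounds on time averages, without a degree bound. \citet{peet2012} bound the degree of a polynomial Lyapunov function by Picard iteration, and their bound is exponential in the relaxation time. We are not aware of an earlier degree bound that is polylogarithmic in the number of variables and polynomial in the robustness constant.

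\subsection{Mathematical tools}
Two known devices enter the main proof. Conditioning on a few samples makes further samples almost independent; this is called pinning or correlation rounding \citep{montanari2008,barak2011,raghavendra2012}. A test chosen with little information has little bias \citep{russo2016,xu2017}. The trade-off between decorrelation and information is also the basis of mean-field approximations to Gibbs measures \citep{jain2019,eldan2020}. Our contribution is to turn the dual of the certificate problem into a stationary process, and to round an entire trajectory of that process by a single conditioning.

\section{Problem Setup and Certificates}\label{sec:setup}

\paragraph{Notation.}
The state space $\X$ is Polish, $\PP(\X)$ is its set of Borel probability laws, and $\langle\varphi,\mu\rangle:=\int\varphi\,d\mu$. For a signed measure $\xi$ of total mass zero we write $\|\xi\|:=\sup_A|\xi(A)|$. Thus $\|\mu-\nu\|\le1$ is the total variation distance, and $|\langle\varphi,\mu-\nu\rangle|\le\osc(\varphi)\|\mu-\nu\|$, where $\osc\varphi:=\sup\varphi-\inf\varphi$. Logarithms are natural. For $x,y\in\X^k$, the empirical law of $x$ is $\widehat x:=k^{-1}\sum_i\delta_{x_i}$, and the normalized Hamming distance is $d_k(x,y):=k^{-1}\#\{i:x_i\ne y_i\}$.

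\subsection{Operators and libraries}

\begin{definition}[Finite-parent operator]
An \emph{$r$-parent operator} is a map $T\mu:=\int P(x,\cdot)\,\mu^{\otimes r}(dx)$ on $\PP(\X)$, where $P$ is a Markov kernel from $\X^r$ to $\X$.
\end{definition}

The kernel may depend on the objective in any measurable way. Tournaments with exact ranks, crossover, mutation, differential-vector moves, and greedy replacement of a parent by its trial point are examples, as are their compositions. Coupling the parents one at a time gives $\|T\mu-T\nu\|\le r\|\mu-\nu\|$.

A \emph{library} is a finite family $(T_j)$ of $r$-parent operators with kernels $P_j$, together with a finite set $\Sigma$ of \emph{stages}. Operator $j$ leads from stage $\alpha(j)$ to stage $\beta(j)$. A \emph{schedule} is a sequence $j_0,j_1,\dots$ with $\beta(j_t)=\alpha(j_{t+1})$. With one stage, the operators can be applied in any order. A cycle of stages prescribes a fixed order.

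\begin{assumption}[Information bound]\label{ass:info}
There are $\pi\in\PP(\X)$ and $H\ge1$ such that, with $\A:=\{\mu\in\PP(\X):\KL(\mu\,\|\,\pi)\le H\}$:
\begin{enumerate}[label=\textup{(I\arabic*)},leftmargin=*,itemsep=2pt]
\item at most $e^H$ operators start at any one stage, and $T_j\A\subset\A$ for all $j$;
\item $P_j(x,\cdot)\in\A$ for all $j$ and all $x\in\X^r$.
\end{enumerate}
\end{assumption}

The class $\A$ is closed under mixtures, so (I2) implies the invariance in (I1). Section~\ref{sec:converse} uses only (I1). There are two main cases.

\paragraph{Finite state spaces.}
If $\pi$ is uniform and $H\ge\log|\X|$, then $\A=\PP(\X)$ and every kernel satisfies (I2). This covers bit strings, permutations, and real vectors stored in finite precision.

\paragraph{Gaussian mutation.}
Let $\X=\R^d$. Suppose that each operator produces a point $z$ with $|z|\le R$, by any rule, and then adds independent $\mathcal N(0,\sigma^2I)$ noise. For $\pi=\mathcal N(0,(\sigma^2+R^2/d)I)$,
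\[
\KL\bigl(\mathcal N(z,\sigma^2I)\,\|\,\pi\bigr)\le\frac d2\log\Bigl(1+\frac{R^2}{d\sigma^2}\Bigr).
\]
Hence (I2) holds when $H$ is at least the right side.

\subsection{Certificates}
To each operator we attach a bounded Borel function $\psi_j\colon\X^r\to\R$ and its \emph{dissipation} $D_j(\mu):=\langle\psi_j,\mu^{\otimes r}\rangle$. A typical choice is $D_j(\mu)=\lambda_j\langle\Psi,\mu\rangle-c_j$, where $\Psi$ is a bounded objective gap or the indicator of missing a target set. Negative values are allowed, so an exploratory operator may be charged a cost.

\begin{definition}[Certificate and degree]\label{def:certificate}
A \emph{certificate with slack} $\varepsilon\in\R$ is a family of functions $U_s\colon\A\to\R$, $s\in\Sigma$, such that
\begin{equation}\label{eq:certificate}
U_{\beta(j)}(T_j\mu)-U_{\alpha(j)}(\mu)\le-D_j(\mu)+\varepsilon
\qquad\text{for all $j$ and all }\mu\in\A.
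\end{equation}
It is \emph{$\Lambda$-Lipschitz} if $|U_s(\mu)-U_s(\nu)|\le\Lambda\|\mu-\nu\|$ for all $s,\mu,\nu$.

A functional $V$ has \emph{degree $k$ and constant $\Lambda$} if $V(\mu)=\langle\Upsilon,\mu^{\otimes k}\rangle$ for a Borel function $\Upsilon$ with $|\Upsilon(x)-\Upsilon(y)|\le\Lambda\,d_k(x,y)$ on $\X^k$. A certificate has degree $k$ and constant $\Lambda$ if each of its members does.
\end{definition}

A functional of degree $k$ and constant $\Lambda$ is $\Lambda$-Lipschitz on all of $\PP(\X)$, by a maximal coupling in each coordinate. The Lipschitz class is much larger. It contains the optimal transport cost from $\mu$ to any fixed law, or set of laws, for any Borel cost with values in $[0,\Lambda]$. In particular, it contains $W_2^2$ on bounded domains.

Entropy methods on a finite space are also covered. Let $\mu_*$ have all masses at least $e^{-B}$, put $U(\mu)=\KL(\mu\,\|\,\mu_*)$, and fix $\theta\in(0,1)$. The continuity bound for entropy \citep{audenaert2007} gives $|U(\mu)-U(\nu)|\le\Lambda\|\mu-\nu\|+\theta$ with $\Lambda=2B+\log(1/\theta)$. The function $\inf_\nu[U(\nu)+\Lambda\|\mu-\nu\|]$ is then $\Lambda$-Lipschitz and lies between $U-\theta$ and $U$. It can replace $U$ in~\eqref{eq:certificate} at additional slack $\theta$.

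\section{Converse Lyapunov Principle}\label{sec:converse}

\subsection{Robust guarantees}
A \emph{perturbed run} of length $m\ge0$ consists of a schedule $j_0,\dots,j_{m-1}$ and arbitrary laws $\nu_0,\dots,\nu_m\in\A$. If a fraction $\kappa$ of generation $t+1$ is produced by some rule outside the library, then $\|\nu_{t+1}-T_{j_t}\nu_t\|\le\kappa$. We call the library \emph{$(\Lambda,\varepsilon)$-robust} if there is $C<\infty$ such that every perturbed run satisfies
\begin{equation}\label{eq:robust}
\sum_{t<m}D_{j_t}(\nu_t)\le C+m\varepsilon+\Lambda\sum_{t<m}\|\nu_{t+1}-T_{j_t}\nu_t\|.
\end{equation}
For $D_j=\langle\Psi,\cdot\rangle$, this bounds the long-run mean error by $\varepsilon+\Lambda\kappa$ under contamination at average rate $\kappa$.

\begin{proposition}[Robustness and Lipschitz certificates]\label{prop:storage}
Under \textup{(I1)}, the library is $(\Lambda,\varepsilon)$-robust if and only if it has a $\Lambda$-Lipschitz certificate with slack $\varepsilon$.
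\end{proposition}

\begin{proof}
A Lipschitz certificate is bounded, and summing~\eqref{eq:certificate} along a perturbed run gives~\eqref{eq:robust}. Conversely, let
\[
U_s(\mu):=\sup\Bigl\{\sum_{t<m}\bigl[D_{j_t}(\nu_t)-\varepsilon-\Lambda\|\nu_{t+1}-T_{j_t}\nu_t\|\bigr]-\Lambda\|\nu_0-\mu\|\Bigr\},
\]
where the supremum is over perturbed runs that start at stage $s$. It is finite by~\eqref{eq:robust}, and it is $\Lambda$-Lipschitz in $\mu$. Placing the step $(j,\mu)$ in front of a run that starts at $\beta(j)$ shows that $U_{\alpha(j)}(\mu)\ge D_j(\mu)-\varepsilon+U_{\beta(j)}(T_j\mu)$.
\end{proof}

\subsection{Degree reduction}
The functional just constructed may depend on every detail of $\mu$. The main theorem shows that a small sample is enough.

\begin{theorem}[Low-degree certificates]\label{thm:main}
Assume \textup{(I1)} and $\osc\psi_j\le\Lambda$ for all $j$. Suppose that the library is $(\Lambda,\varepsilon)$-robust or, equivalently, has a $\Lambda$-Lipschitz certificate with slack $\varepsilon$. Then for every $k\ge1$ it has a certificate of degree $k$ and constant $\Lambda$ with slack
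\[
\varepsilon+3\Lambda\Bigl(\frac{r^2H^2}{k}\Bigr)^{1/4}.
\]
\end{theorem}

Let $\varepsilon_*(\Lambda)$ be the infimum of the slacks of $\Lambda$-Lipschitz certificates, and $\varepsilon_k(\Lambda)$ the infimum over certificates of degree $k$ and constant $\Lambda$. The theorem gives
\[
\varepsilon_*(\Lambda)\le\varepsilon_k(\Lambda)\le\varepsilon_*(\Lambda)+3\Lambda(r^2H^2/k)^{1/4}.
\]
Up to the last term, operator-wise verification at degree $k$ therefore proves exactly the robust guarantees. Neither a time horizon nor the number of stages enters the bound.

\paragraph{Structure of the proof.}
The proof is in Appendix~\ref{app:main}. If no certificate of degree $k$ exists, duality supplies a stationary random sequence of laws $\mu_t$ with large dissipation. In this sequence a $k$-sample from $T_{j_t}\mu_t$ can be coupled closely with a $k$-sample from $\mu_{t+1}$. The two laws themselves may be almost mutually singular, so the sequence does not yet contradict robustness.

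We reveal a few further samples from every $\mu_t$, past and future, and let $\nu_t$ be the conditional mean of $\mu_t$ given all of them. With enough revealed samples, $r$ parents are almost independent, so conditional expectation almost commutes with the operators. With far fewer than $k/H$ of them per generation, the $k$-samples remain almost unbiased for the laws on both sides. This step uses one martingale forward in time and one backward. The sequence $(\nu_t)$ is then a perturbed run that violates~\eqref{eq:robust}.

\subsection{Generators and additive assemblies}
Consider one stage and $J$ operators, and let $G_j[\mu]:=T_j\mu-\mu$. These are the jump generators of rate one. Up to a time scale, they include recombination with random mating and selection with a bounded score $\Phi(x)$. For the latter, replace $x$ by a random individual with probability proportional to $\Phi(x)-\inf\Phi$. Write
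\[
G_jU(\mu):=\limsup_{\tau\downarrow0}\tau^{-1}\bigl[U(\mu+\tau G_j[\mu])-U(\mu)\bigr].
\]
For a polynomial this is a derivative, and it is linear in the generator.

\begin{theorem}[Operator-wise closure at polynomial degree]\label{thm:generator}
Assume \textup{(I1)} and $\osc\psi_j\le\Lambda$. Let $U$ be $\Lambda$-Lipschitz on $\A$, with $G_jU\le-D_j$ on $\A$ for $j=1,\dots,J$. For every $\delta\in(0,1]$ there is a functional $V$ of degree at most $32H^2(8rJ/\delta)^8$ and constant $(1+\delta)\Lambda$ such that
\[
\Bigl(\sum_jw_jG_j\Bigr)V(\mu)\le\sum_jw_j\bigl(-D_j(\mu)+\delta\Lambda\bigr)
\qquad\text{for all }\mu\in\A\text{ and }w_1,\dots,w_J\ge0.
\]
\end{theorem}

The proof is in Appendix~\ref{app:generator}. For these generators, the additive verification scheme of \citet{malo2026} thus matches every Lipschitz Lyapunov argument, up to the slack $\delta\Lambda$, once its test function may depend on polynomially many individuals.

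\section{From Certificates to Finite Evaluation Budgets}\label{sec:finite}

A \emph{run of size $N$} starts from $\mu_0^N=\mu_0\in\A$. In generation $t$ an operator $j_t$ is chosen, possibly depending on the past, so that $(j_t)$ is a schedule. A batch $X_t\in\X^N$ is then drawn i.i.d.\ from the search law $\mu_t^N$, and
\[
\mu^N_{t+1}:=T_{j_t}\widehat{X_t}.
\]
This is the usual generational algorithm, in which each offspring picks its $r$ parents uniformly from the current population. Under (I2), all search laws lie in $\A$. We write $s_t$ for the stage in generation $t$.

\begin{lemma}[Resampling]\label{lem:resample}
Let $V$ have degree $k$ and constant $\Lambda$, and let $T$ be an $r$-parent operator. If $\mu\in\PP(\X)$ and $X\sim\mu^{\otimes N}$, then $|\E V(T\widehat X)-V(T\mu)|\le\Lambda r^2k/(2N)$.
\end{lemma}

\begin{proof}
A $k$-sample from $T\widehat X$ uses $rk$ independent uniform parent indices. The expected number of indices that repeat an earlier one is at most $(rk)^2/(2N)$. Replace each repeated parent by a fresh draw from $\mu$, and redraw the affected offspring. The result has law $(T\mu)^{\otimes k}$, and the expected fraction of redrawn offspring is at most $r^2k/(2N)$.
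\end{proof}

\begin{theorem}[Finite-population transfer]\label{thm:finite}
Let Assumption~\ref{ass:info} hold.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*,itemsep=2pt]
\item If $(V_s)$ is a certificate of degree $k$ and constant $\Lambda$ with slack $\varepsilon$, then every run of size $N$ satisfies, for all $m\ge1$,
\begin{equation}\label{eq:finite}
\sum_{t<m}D_{j_t}(\mu_t^N)\le V_{s_0}(\mu_0)-V_{s_m}(\mu_m^N)+m\varepsilon_N+M_m,
\qquad\varepsilon_N=\varepsilon+\frac{\Lambda r^2k}{2N}.
\end{equation}
Here $(M_m)$ is a centered martingale, and $\Prob(M_m\ge u)\le\exp\bigl(-2Nu^2/(m\Lambda^2r^2)\bigr)$ for $u\ge0$.
\item Suppose that the library is $(\Lambda,\varepsilon)$-robust, $\osc\psi_j\le\Lambda$, and $N\ge r^4H^2$. Then~\eqref{eq:finite} and the tail bound hold for some $\Lambda$-Lipschitz family $(V_s)$, with
\[
\varepsilon_N=\varepsilon+4\Lambda\delta_N,\qquad\delta_N:=(r^4H^2/N)^{1/5}.
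\]
\end{enumerate}
\end{theorem}

When $s_m=s_0$, the boundary term in~\eqref{eq:finite} is at most $\Lambda$. The error per generation does not grow with $m$. To use part~(b) one never has to find the polynomial certificate: any Lipschitz certificate for the mean-field model is enough.

\subsection{Discovery and time-uniform bounds}
Robustness is needed only along the run of interest. Fix $\mu_0\in\A$ and $r$-parent operators $T_0,\dots,T_{m-1}$ that satisfy (I2), applied in this order. For $\nu=(\nu_0,\dots,\nu_m)\in\A^{m+1}$ put
\[
\cost(\nu):=\|\nu_0-\mu_0\|+\sum_{t<m}\|\nu_{t+1}-T_t\nu_t\|.
\]

\begin{corollary}[Evaluation budget]\label{cor:budget}
Let $A\subset\X$ be Borel and $p,\kappa\in(0,1]$. Suppose that $\nu_m(A)\ge p$ whenever $\cost(\nu)\le\kappa$. If
\[
N\ge r^4H^2\Bigl(\frac{16(m+1)}{\kappa p}\Bigr)^5,
\]
then the batch $X_m$ contains a point of $A$ with probability at least $1-2\exp\bigl(-Np^2\kappa^2/(8(m+1)r^2)\bigr)$.
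\end{corollary}

The run generates $(m+1)N$ individuals. The hypothesis concerns only the mean-field model. The set $A$ can be any sublevel set of the objective, and no condition on the mass near its boundary is needed.

\begin{corollary}[Exponential decay up to a floor]\label{cor:decay}
Let one $r$-parent operator $T$ satisfying \textup{(I2)} be iterated. Let $\Psi\colon\X\to[0,1]$ be Borel, $\Lambda\ge1$, $\lambda\in(0,1]$, and $\rho\in\R$. Suppose that a $\Lambda$-Lipschitz $U\colon\A\to[0,\infty)$ satisfies
\[
U(T\mu)\le(1-\lambda)U(\mu),\qquad\langle\Psi,\mu\rangle\le\rho+U(\mu)\qquad(\mu\in\A).
\]
Then, for $N\ge r^4H^2$ and every $t\ge\lambda^{-1}\log(1/\delta_N)$,
\[
\E\langle\Psi,\mu_t^N\rangle\le\rho+\Lambda\delta_N\bigl(9+4\lambda^{-1}\log(1/\delta_N)\bigr).
\]
\end{corollary}

For example, let $U$ be the Wasserstein distance to an equilibrium $\mu_*$, for a Borel metric bounded by one, and suppose that $T$ contracts it at rate $\lambda$. Then every $1$-Lipschitz observable has, at all late times, a bias polynomial in $H$, $1/\lambda$, and $N^{-1/5}$. This holds although the empirical population may remain far from $\mu_*$ in the same distance. Theorem~\ref{thm:finite} and both corollaries are proved in Appendix~\ref{app:finite}.

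\begin{remark}[Normalized reweighting]
Let $\widetilde T_j\colon\PP(\X)\to\A$ be measurable maps with $\sup_\mu\|\widetilde T_j\mu-T_j\mu\|\le\theta$. Exchanging $\widetilde T_j$ and $T_j$ inside a $\Lambda$-Lipschitz functional costs at most $\Lambda\theta$. Theorems~\ref{thm:main} and~\ref{thm:finite}(b) therefore hold for $(\widetilde T_j)$ with additional slack $2\Lambda\theta$. This covers selection with weights $e^{-\tau\Phi(x)}$ for a bounded score $\Phi$: rejection sampling with $n$ attempts draws a selected parent with error at most $(1-e^{-\tau\osc\Phi})^n$.
\end{remark}

\subsection{Verification by linear programming}
On a finite state space it suffices to test~\eqref{eq:certificate} on small populations.

\begin{corollary}[Finite verification]\label{cor:lp}
Let $|\X|=q$, with one stage, $J$ operators, $\osc\psi_j\le\Lambda$, and $H=\max\{1,\log q,\log J\}$. Let $N\ge r^4H^2$ and $k=\lceil r^2H^2\delta_N^{-4}\rceil$. Minimize $\varepsilon$ over functionals of degree $k$ and constant $\Lambda$, subject to~\eqref{eq:certificate} at the laws $\widehat x$, $x\in\X^N$. The value of this linear program is within $3\Lambda\delta_N$ of $\varepsilon_*(\Lambda)$.
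\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} bounds the value by $\varepsilon_*(\Lambda)+3\Lambda\delta_N$. For the other direction, average the constraints over $x\sim\mu^{\otimes N}$. Lemma~\ref{lem:resample} applies to $T_j$ and to the identity, and the same coupling gives $|\E D_j(\widehat x)-D_j(\mu)|\le\Lambda r^2/(2N)$. Each of the three errors is at most $\Lambda r^2k/(2N)\le\Lambda\delta_N$. A feasible point is thus a $\Lambda$-Lipschitz certificate with slack larger by at most $3\Lambda\delta_N$.
\end{proof}

For fixed $r$, $J$, and relative accuracy, the program has size $q^{O(\log^2q)}$. A grid on the simplex of laws has size exponential in $q$.

\section{Limits of the Principle}\label{sec:limits}

\paragraph{The functional is replaced, not approximated.}
Let $|\X|=q$ be even, let $\pi$ be uniform, and put $U(\mu)=\|\mu-\pi\|$. Then $U(\pi)=0$, while $U\ge1/2$ at every empirical law of $q/2$ points. By Lemma~\ref{lem:resample} for the identity, a functional of degree $k$ and constant $\Lambda$ that is uniformly within $1/8$ of $U$ has $k\Lambda\ge q/4$. Theorem~\ref{thm:main} therefore cannot be obtained by polynomial approximation.

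\paragraph{Robustness cannot be omitted.}
On $\{0,1\}^d$, let the objective have a unique minimizer, and apply binary tournaments to the uniform law. After $d$ generations the minimizer has mean-field mass $1-(1-2^{-d})^{2^d}\ge1-e^{-1}$. A run of size $N$ finds it with probability at most $N2^{-d}$. Here a perturbation of size $2^{-d}$ already destroys the mean-field guarantee.

\paragraph{The information bound cannot be omitted.}
Robustness alone does not give a bound that is independent of the dimension.

\begin{proposition}[Almost linear lower bound]\label{prop:lower}
Let $n\ge1$ and $L=2^n$. There are a finite state space with $H=\log|\X|=(2L-1)\log(8L)$, a two-parent operator, and a dissipation $D$ with $\osc\psi\le1$ such that:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*,itemsep=2pt]
\item there is an $(n+1)$-Lipschitz certificate with slack $0$;
\item every run of size $N\le L/2$ has $D(\mu_t^N)\ge7/16$ for all $t\ge n$;
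\item every certificate of degree $k$ and constant $\Lambda$ with slack at most $3/16$ has $k\Lambda\ge L/16$.
\end{enumerate}
\end{proposition}

\begin{proof}
A state is a tuple $(w_0,\dots,w_n)$, where $w_i$ is a word of length $2^i$ over an alphabet of size $8L$. An offspring receives a fresh uniform letter $w_0$. Its word $w_{i+1}$ is the concatenation of the words $w_i$ of its two parents. Let $\Psi$ be one minus the number of distinct letters of $w_n$ divided by $L$, and put $D(\mu)=\langle\Psi,\mu\rangle-1/16$.

Let $Q_i(\mu)$ be the transport distance, for the cost $d_{2^i}$, between the law of $w_i$ under $\mu$ and the uniform law. Each $Q_i$ is $1$-Lipschitz. Moreover, $Q_0(T\mu)=0$, and a product of two couplings gives $Q_{i+1}(T\mu)\le Q_i(\mu)$. Hence $U=\sum_iQ_i$ satisfies $U(T\mu)-U(\mu)\le-Q_n(\mu)$. The function $\Psi$ is $1$-Lipschitz for $d_L$, and its mean under the uniform law is at most $(L-1)/(16L)$. Thus $D\le Q_n$, which proves (i).

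For $t\ge n$, every letter of $w_n$ under $\mu_t^N$ is the letter $w_0$ of a member of $X_{t-n}$. There are at most $N$ such letters, so $\Psi\ge1-N/L\ge1/2$. This proves (ii). Finally, take expectations in~\eqref{eq:finite} with $N=L/2$, divide by $m$, and let $m\to\infty$. The result is $7/16\le3/16+4\Lambda k/L$, which is (iii).
\end{proof}

\section{Discussion and Limitations}\label{sec:discussion}

\paragraph{What the theorem provides.}
Under Assumption~\ref{ass:info}, three properties of a mean-field guarantee coincide up to an explicit slack: it survives weak additional operators, it has a Lipschitz Lyapunov functional, and it has an operator-wise certificate of low degree. Each implies that the guarantee holds for populations of polynomial size. One may therefore argue with bounded transport distances, or with entropies on finite spaces, in the infinite population, and no separate particle estimate is required.

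\paragraph{What is not proved.}
The results do not show that a particular optimizer is robust on a particular landscape. The constant $\Lambda$ can be exponentially large, as it is when the mean-field run amplifies an exponentially rare type. We do not prove that success at one finite population size implies the existence of a certificate. Unbounded Lyapunov functionals are not covered, and diffusion is covered only through finite mutation steps. On an infinite state space, the polynomial certificate is obtained by compactness and is not explicit.

\paragraph{The exponents are not claimed to be sharp.}
Up to logarithms, the worst-case degree lies between $H$ and $H^2$. The fifth power in Corollary~\ref{cor:budget} makes it a statement about polynomial complexity, and it should not be used to choose a population size in practice.

\appendix

\section{Proof of the Degree-Reduction Theorem}\label{app:main}

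Fix $k$. Let $\K$ be the set of families $\Upsilon=(\Upsilon_s)_{s\in\Sigma}$ of Borel functions $\X^k\to[0,\Lambda]$ that are $\Lambda$-Lipschitz for $d_k$. Write $V_s(\mu)=\langle\Upsilon_s,\mu^{\otimes k}\rangle$. A \emph{balanced prior} is a finitely supported law $\Pi$ of a pair $Z=(j,\mu)$, with $\mu\in\A$, under which $\alpha(j)$ and $\beta(j)$ have the same distribution. Put
\[
g(\Upsilon,\Pi):=\E_\Pi\bigl[V_{\beta(j)}(T_j\mu)-V_{\alpha(j)}(\mu)+D_j(\mu)\bigr].
\]

\subsection{Duality}

\begin{lemma}[Minimax]\label{lem:minimax}
If $\inf_{\Upsilon\in\K}g(\Upsilon,\Pi)\le\varepsilon'$ for every balanced prior $\Pi$, then there is a certificate of degree $k$ and constant $\Lambda$ with slack $\varepsilon'$.
\end{lemma}

\begin{proof}
Laws in $\A$ are absolutely continuous with respect to $\pi$, so we may regard $\K$ as a bounded convex subset of $L^2(\pi^{\otimes k})^\Sigma$. It is closed: a convergent sequence has an almost everywhere convergent subsequence, and the pointwise upper limit of that subsequence belongs to $\K$. Hence $\K$ is weakly compact. Since its members are uniformly bounded, integration against any $L^1$ density is weakly continuous on $\K$.

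The balanced priors form a convex set, and $g$ is affine in each argument and continuous in the first. The minimax theorem of \citet{fan1953} gives $\Upsilon\in\K$ with $g(\Upsilon,\Pi)\le\varepsilon'$ for all balanced $\Pi$. If there is no balanced prior, take any $\Upsilon\in\K$.

It remains to choose additive constants. Let
\[
b_j:=\sup_{\mu\in\A}\bigl[V_{\beta(j)}(T_j\mu)-V_{\alpha(j)}(\mu)+D_j(\mu)\bigr]-\varepsilon'.
\]
Along any directed cycle of stages, the uniform law on its operators, each paired with an almost maximizing $\mu$, is balanced. The sum of $b_j$ along the cycle is therefore at most zero. Consequently, the supremum $c_s$ of $\sum_tb_{j_t}$ over finite, possibly empty, schedules from stage $s$ is finite. It satisfies $c_{\alpha(j)}\ge b_j+c_{\beta(j)}$, so $(V_s+c_s)$ is the required certificate.
\end{proof}

\subsection{A stationary process with shared samples}

\begin{lemma}[Dual process]\label{lem:process}
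For every balanced prior $\Pi$ there are $\eta\ge0$ and random variables $Z_t=(j_t,\mu_t)$ and $S'_t,S_{t+1}\in\X^k$, $t\ge0$, such that:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*,itemsep=2pt]
\item each $Z_t$ has law $\Pi$, and $(j_t)$ is a schedule;
\item given $(Z_u)_{u\le t}$ and $(S'_u)_{u<t}$, the sample $S'_t$ has law $(T_{j_t}\mu_t)^{\otimes k}$;
\item for $t\ge1$, given $(Z_u)_{u\ge t}$ and $(S_u)_{u>t}$, the sample $S_t$ has law $\mu_t^{\otimes k}$;
\item $\E\,d_k(S'_t,S_{t+1})=\eta$, and $\inf_{\Upsilon\in\K}g(\Upsilon,\Pi)\le\E_\Pi D_j(\mu)-\Lambda\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $Z=(j,\mu)\sim\Pi$, let $S\sim\mu^{\otimes k}$ and $S'\sim(T_j\mu)^{\otimes k}$. Put $p_s:=\Prob(\alpha(j)=s)=\Prob(\beta(j)=s)$. For $p_s>0$, let $\gamma_s$ be the law of $S$ given $\alpha(j)=s$, and $\gamma'_s$ the law of $S'$ given $\beta(j)=s$. The cost $d_k$ is lower semicontinuous, so these two laws have an optimal coupling. Denote its cost by $\eta_s$, and put $\eta:=\sum_sp_s\eta_s$.

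By Kantorovich duality \citep[Theorem~5.10]{villani2009}, $\eta_s$ is the supremum of $\langle\varphi,\gamma_s\rangle-\langle\chi,\gamma'_s\rangle$ over bounded continuous functions with $\varphi(x)-\chi(y)\le d_k(x,y)$. For such a pair let
\[
v(x):=\inf_y[\chi(y)+d_k(x,y)]
=\min_{I\subset\{1,\dots,k\}}\Bigl[\frac{|I|}k+\inf\{\chi(y):y_i=x_i\text{ for }i\notin I\}\Bigr].
\]
The second expression shows that $v$ is upper semicontinuous, hence Borel. It is $1$-Lipschitz for $d_k$, and $\varphi\le v\le\chi$. Since
\[
g(\Upsilon,\Pi)=\E_\Pi D_j(\mu)-\sum_sp_s\langle\Upsilon_s,\gamma_s-\gamma'_s\rangle,
\]
the choice $\Upsilon_s=\Lambda(v-\inf v)$ for almost optimal pairs proves the inequality in (iv).

To construct the process, let $Z_0\sim\Pi$. Given everything up to $Z_t$, put $s=\beta(j_t)$ and make three draws. Draw $S'_t$ from $(T_{j_t}\mu_t)^{\otimes k}$. Draw $S_{t+1}$ from the optimal coupling at stage $s$, conditionally on $S'_t$. Draw $Z_{t+1}$ from the conditional law of $Z$ given $\alpha(j)=s$ and $S=S_{t+1}$.

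If $Z_t\sim\Pi$, then $(s,S_{t+1})$ has the law of $(\alpha(j),S)$, so $(Z_{t+1},S_{t+1})$ has the law of $(Z,S)$. Induction gives (i), (ii), and the identity in (iv). The variables drawn after $Z_t$ depend on the past only through $Z_t$. They are therefore independent of $S_t$ given $Z_t$, which gives (iii).
\end{proof}

\subsection{Conditioning on probes}
Fix a balanced prior, its process, and integers $m,n\ge1$. Let $\Xi$ denote the process up to $Z_m$. Given $\Xi$, draw independent \emph{probes} $W_{t,i}\sim\mu_t$ for $0\le t\le m$ and $i\ge1$. For $\ell\ge0$ put
\[
Y_\ell:=\bigl(j_0,\dots,j_{m-1};\ (W_{t,i})_{0\le t\le m,\ 1\le i\le\ell}\bigr),
\qquad\nu_t^\ell:=\E[\mu_t\mid Y_\ell].
\]
Each $\nu_t^\ell$ is a mixture of finitely many laws in $\A$, so it lies in $\A$.

\begin{lemma}[Parents are almost independent]\label{lem:pinning}
There is $\ell\in\{0,\dots,n-1\}$ such that
\[
\frac1m\sum_{t<m}\E\bigl\|\E[\mu_t^{\otimes r}\mid Y_\ell]-(\nu_t^\ell)^{\otimes r}\bigr\|\le e_1:=\frac r2\sqrt{\frac Hn}.
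\]
\end{lemma}

\begin{proof}
Let $a_t(\ell):=\E\KL(\nu_t^\ell\,\|\,\pi)\in[0,H]$. A probe $W_{t,u}$ with $u>\ell$ has conditional law $\nu_t^\ell$ given $Y_\ell$. Hence, for $\ell\le\ell'<u$, the conditional mutual information satisfies
\[
I(W_{t,u};Y_{\ell'}\mid Y_\ell)=\E\KL(\nu_t^{\ell'}\,\|\,\nu_t^\ell)=a_t(\ell')-a_t(\ell).
\]
The conditional law of $(W_{t,\ell+1},\dots,W_{t,\ell+r})$ given $Y_\ell$ is $\E[\mu_t^{\otimes r}\mid Y_\ell]$. By the chain rule, and because $Y_{\ell+i}$ contains the first $i$ of these probes,
\begin{align*}
\E\KL\bigl(\E[\mu_t^{\otimes r}\mid Y_\ell]\,\big\|\,(\nu_t^\ell)^{\otimes r}\bigr)
&=\sum_{i=1}^{r-1}I(W_{t,\ell+i+1};W_{t,\ell+1},\dots,W_{t,\ell+i}\mid Y_\ell)\\
&\le\sum_{i=1}^{r-1}\bigl[a_t(\ell+i)-a_t(\ell)\bigr].
\end{align*}
Summed over $0\le\ell<n$, the $i$-th bracket telescopes to at most $iH$. Thus, for some $\ell<n$, the left side has average at most $r^2H/(2n)$ over $t<m$. Pinsker's inequality, $\|\mu-\nu\|^2\le\frac12\KL(\mu\,\|\,\nu)$, and Jensen's inequality complete the proof.
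\end{proof}

Fix this $\ell$, and write $Y=Y_\ell$ and $\nu_t=\nu_t^\ell$.

\begin{lemma}[Samples stay almost unbiased]\label{lem:bias}
Put $B:=\log|\Sigma|+(m+1)nH$ and $e_2:=\sqrt{B/(2km)}$. Then
\[
\frac1m\sum_{t<m}\E\bigl\|\E[\widehat{S'_t}-T_{j_t}\mu_t\mid Y]\bigr\|\le e_2,
\qquad
\frac1m\sum_{t=1}^m\E\bigl\|\E[\widehat{S_t}-\mu_t\mid Y]\bigr\|\le e_2.
\]
\end{lemma}

\begin{proof}
There are at most $|\Sigma|e^{mH}$ schedules of length $m$. Let $Q$ be the product of the uniform law on them and $(m+1)\ell$ copies of $\pi$. Given $\Xi$, the schedule is fixed and the probes are independent with laws in $\A$. Therefore
\[
\KL\bigl(\operatorname{Law}(\Xi,Y)\,\|\,\operatorname{Law}(\Xi)\otimes Q\bigr)\le\log|\Sigma|+mH+(m+1)\ell H\le B.
\]

Let $A_t(y)$ be a positive set in the Hahn decomposition of $\E[\widehat{S'_t}-T_{j_t}\mu_t\mid Y=y]$. These sets can be chosen jointly measurably, because two kernels into a Polish space have jointly measurable densities with respect to their sum. Define
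\[
F(\Xi,y):=\sum_{t<m}\bigl(\widehat{S'_t}-T_{j_t}\mu_t\bigr)(A_t(y)).
\]
Then $\E F(\Xi,Y)$ is $m$ times the first average in the lemma.

For fixed $y$, Lemma~\ref{lem:process}(ii) shows that the $t$-th term of $F(\Xi,y)$ is, given $Z_t$ and the earlier terms, a centered mean of $k$ independent indicators. Applying Hoeffding's lemma for $t=m-1,\dots,0$ gives $\E e^{\theta F(\Xi,y)}\le e^{\theta^2m/(8k)}$. The variational inequality for relative entropy then yields
\[
\theta\,\E F(\Xi,Y)\le B+\frac{\theta^2m}{8k}\qquad(\theta>0).
\]
Optimizing over $\theta$ gives $\E F(\Xi,Y)\le\sqrt{mB/(2k)}=me_2$.

For the second average, use the terms $(\widehat{S_t}-\mu_t)(A_t(y))$, $1\le t\le m$, with the corresponding Hahn sets. By Lemma~\ref{lem:process}(iii), each is a centered mean of $k$ independent indicators given $Z_t$ and the \emph{later} terms. Hoeffding's lemma now applies in the order $t=1,\dots,m$, and the rest is unchanged.
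\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a balanced prior and keep the notation above. For $t<m$,
\begin{align*}
\nu_{t+1}-T_{j_t}\nu_t
={}&\E[\mu_{t+1}-\widehat{S_{t+1}}\mid Y]
+\E[\widehat{S_{t+1}}-\widehat{S'_t}\mid Y]\\
&+\E[\widehat{S'_t}-T_{j_t}\mu_t\mid Y]
+\bigl(\E[T_{j_t}\mu_t\mid Y]-T_{j_t}\nu_t\bigr).
\end{align*}
Lemma~\ref{lem:bias} controls the first and third terms. The second has expected norm at most $\E\,d_k(S'_t,S_{t+1})=\eta$. Since $j_t$ is part of $Y$, the fourth is the image of $\E[\mu_t^{\otimes r}\mid Y]-\nu_t^{\otimes r}$ under the kernel $P_{j_t}$, so Lemma~\ref{lem:pinning} controls it. Hence
\[
\frac1m\sum_{t<m}\E\|\nu_{t+1}-T_{j_t}\nu_t\|\le\eta+2e_2+e_1.
\]
Stationarity, the bound $\osc\psi_j\le\Lambda$, and Lemma~\ref{lem:pinning} also give
\[
\E_\Pi D_j(\mu)=\frac1m\sum_{t<m}\E\bigl\langle\psi_{j_t},\E[\mu_t^{\otimes r}\mid Y]\bigr\rangle
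\le\frac1m\sum_{t<m}\E D_{j_t}(\nu_t)+\Lambda e_1.
\]

Almost every realization of $(j_t)$ and $(\nu_t)$ is a perturbed run. Taking expectations in~\eqref{eq:robust} and using the last two displays, we obtain
\[
\E_\Pi D_j(\mu)-\Lambda\eta\le\frac Cm+\varepsilon+2\Lambda(e_1+e_2).
\]
The left side does not depend on $m$ or $n$. Letting $m\to\infty$ and using Lemma~\ref{lem:process}(iv) gives
\[
\inf_{\Upsilon\in\K}g(\Upsilon,\Pi)\le\varepsilon+\Lambda\Bigl(r\sqrt{H/n}+\sqrt{2nH/k}\Bigr).
\]
Choose $n=\lceil r\sqrt k\,\rceil$, so that $r\sqrt k\le n\le2r\sqrt k$. The expression in parentheses is then at most $3\sqrt{rH}\,k^{-1/4}$. Lemma~\ref{lem:minimax} completes the proof.
\end{proof}

\section{Proof of the Generator Theorem}\label{app:generator}

\begin{proof}[Proof of Theorem~\ref{thm:generator}]
We use the bounds
\[
\|G_j[\mu]\|\le1,\qquad
\|G_j[\mu]-G_j[\nu]\|\le2r\|\mu-\nu\|,\qquad
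|D_j(\mu)-D_j(\nu)|\le\Lambda r\|\mu-\nu\|.
\]
Put $h:=\delta/(8rJ)$.

\emph{Finite steps.} Let $\mu\in\A$ and $\mu_u:=\mu+uG_j[\mu]\in\A$ for $u\in[0,h]$. The function $u\mapsto U(\mu_u)$ is Lipschitz. Its upper right derivative is at most
\[
G_jU(\mu_u)+\Lambda\|G_j[\mu]-G_j[\mu_u]\|\le-D_j(\mu)+3\Lambda ru.
\]
Integration shows that $U$ is a certificate with slack $\frac32\Lambda rh^2$ for the $r$-parent operators $\mu\mapsto\mu+hG_j[\mu]$ and the dissipations $hD_j$. These operators satisfy (I1). Theorem~\ref{thm:main} with $k=\lceil16H^2/(r^2h^8)\rceil$ gives a functional $V^0$ of degree $k$ and constant $\Lambda$ such that
\begin{equation}\label{eq:euler}
V^0(\nu+hG_j[\nu])-V^0(\nu)\le-hD_j(\nu)+3\Lambda rh^2\qquad(\nu\in\A,\ 1\le j\le J).
\end{equation}

\emph{Averaging.} For $a\in[0,h]^J$ let $F_a\mu:=\mu+\sum_ia_iG_i[\mu]$, and define
\[
V(\mu):=h^{-J}\int_{[0,h]^J}V^0(F_a\mu)\,da.
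\]
The map $F_a$ is an $r$-parent operator: it applies $P_i$ with probability $a_i$, and otherwise copies a uniformly chosen parent. Changing one parent changes the offspring law by at most $1/r+Jh\le(1+\delta)/r$. Thus $V$ has degree $rk\le32H^2h^{-8}$ and constant $(1+\delta)\Lambda$.

\emph{Differentiation.} Let $\mathbf e_j$ be the $j$-th coordinate vector. For small $\tau>0$,
\[
\|F_a(\mu+\tau G_j[\mu])-F_{a+\tau\mathbf e_j}\mu\|\le2rJh\tau.
\]
Hence $G_jV(\mu)$ exceeds the average of $\partial_{a_j}V^0(F_a\mu)$ by at most $2\Lambda rJh$. Fix the coordinates of $a$ other than $a_j$, and let $\nu\in\A$ be the value of $F_a\mu$ at $a_j=0$. Then $\|\nu-\mu\|\le Jh$. By~\eqref{eq:euler}, the average over $a_j$ equals
\begin{align*}
h^{-1}\bigl[V^0(\nu+hG_j[\mu])-V^0(\nu)\bigr]
&\le-D_j(\nu)+3\Lambda rh+2\Lambda rJh\\
&\le-D_j(\mu)+6\Lambda rJh.
\end{align*}
Therefore $G_jV\le-D_j+8\Lambda rJh=-D_j+\delta\Lambda$. Since the derivative of a polynomial is linear in the direction, these inequalities can be added with any weights $w_j\ge0$.
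\end{proof}

\section{Finite-Population Guarantees: Proofs}\label{app:finite}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $\mathcal F_t$ be the history before $X_t$ is drawn, including $j_t$. Lemma~\ref{lem:resample} and~\eqref{eq:certificate}, applied at $\mu_t^N\in\A$, give
\[
\E[V_{s_{t+1}}(\mu^N_{t+1})\mid\mathcal F_t]\le V_{s_t}(\mu_t^N)-D_{j_t}(\mu_t^N)+\varepsilon_N.
\]
Summing proves~\eqref{eq:finite} with
\[
M_m:=\sum_{t<m}\Bigl(V_{s_{t+1}}(\mu^N_{t+1})-\E[V_{s_{t+1}}(\mu^N_{t+1})\mid\mathcal F_t]\Bigr).
\]
Changing one member of $X_t$ changes $V_{s_{t+1}}(T_{j_t}\widehat{X_t})$ by at most $\Lambda r/N$. By the bounded-differences inequality \citep{mcdiarmid1989}, each increment of $M$ has conditional moment generating function at most $\exp(\theta^2\Lambda^2r^2/(8N))$. Chernoff's bound gives the tail estimate in (a).

For (b), note that $\delta_N\le1$, and apply Theorem~\ref{thm:main} with $k=\lceil r^2H^2\delta_N^{-4}\rceil\le2r^2H^2\delta_N^{-4}$. The resulting certificate has slack at most $\varepsilon+3\Lambda\delta_N$. Since $\Lambda r^2k/(2N)\le\Lambda\delta_N$, part~(a) gives the claim.
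\end{proof}

Both corollaries follow from one finite-horizon statement.

\begin{lemma}[Finite horizon]\label{lem:horizon}
Fix $\mu_0\in\A$ and $r$-parent operators $T_0,\dots,T_{m-1}$ satisfying \textup{(I2)}. Let $\Psi\colon\X\to[0,1]$ be Borel, $\Lambda\ge1$, and $N\ge r^4H^2$. Suppose that $\langle\Psi,\nu_m\rangle\le\rho+\Lambda\cost(\nu)$ for all $\nu\in\A^{m+1}$. Then
\[
\langle\Psi,\mu_m^N\rangle\le\rho+4(m+1)\Lambda\delta_N+M,
\]
where $\E M=0$ and $\Prob(M\ge u)\le\exp\bigl(-2Nu^2/((m+1)\Lambda^2r^2)\bigr)$ for $u\ge0$.
\end{lemma}

\begin{proof}
Use the stages $0,\dots,m$. For $t<m$, let $T_t$ lead from stage $t$ to $t+1$, with dissipation zero. Add a restart operator $T_m\mu:=\mu_0$ from stage $m$ to $0$, with dissipation $\langle\Psi,\mu\rangle-\rho$. This library satisfies Assumption~\ref{ass:info}. Define
\[
U_t(\mu):=\sup_{\nu_t,\dots,\nu_m\in\A}\Bigl[\langle\Psi,\nu_m\rangle-\Lambda\|\nu_t-\mu\|-\Lambda\sum_{u=t}^{m-1}\|\nu_{u+1}-T_u\nu_u\|\Bigr].
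\]
These functions are $\Lambda$-Lipschitz, and $U_{t+1}(T_t\mu)\le U_t(\mu)$ for $t<m$. Moreover, $U_m(\mu)\ge\langle\Psi,\mu\rangle$, and $U_0(\mu_0)\le\rho$ by hypothesis. They therefore form a certificate with slack zero.

Apply Theorem~\ref{thm:finite}(b) to one full cycle of $m+1$ steps. The run returns to stage $0$ with search law exactly $\mu_0$, so the boundary term in~\eqref{eq:finite} vanishes.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:budget}]
Take $\Psi=\mathbf 1_{\X\setminus A}$, $\rho=1-p$, and $\Lambda=1/\kappa$. The hypothesis of Lemma~\ref{lem:horizon} holds by assumption when $\cost(\nu)\le\kappa$, and otherwise because $\Psi\le1$. The bound on $N$ gives $4(m+1)\Lambda\delta_N\le p/4$. With $u=p/4$, the lemma shows that $\mu_m^N(A)\ge p/2$ except with probability at most $\exp(-Np^2\kappa^2/(8(m+1)r^2))$. When $\mu_m^N(A)\ge p/2$, the batch $X_m$ misses $A$ with conditional probability at most $e^{-Np/2}$, which is no larger than the preceding bound.
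\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:decay}]
Iterating $T$ shows that $\inf U=0$, so $U\le\Lambda$. For every starting law in $\A$ and every $\nu\in\A^{m+1}$, induction gives
\[
\langle\Psi,\nu_m\rangle\le\rho+U(\nu_m)\le\rho+\Lambda(1-\lambda)^m+\Lambda\cost(\nu).
\]
Let $m=\lceil\lambda^{-1}\log(1/\delta_N)\rceil\le t$, so that $(1-\lambda)^m\le\delta_N$. Apply Lemma~\ref{lem:horizon} conditionally on $\mu^N_{t-m}$ and take expectations. This yields $\E\langle\Psi,\mu_t^N\rangle\le\rho+\Lambda\delta_N+4(m+1)\Lambda\delta_N$, which implies the stated bound.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Arora et~al.(1994)]{arora1994}
S.~Arora, Y.~Rabani, and U.~Vazirani. Simulating quadratic dynamical systems is PSPACE-complete. In \emph{Proceedings of STOC}, 1994.

\bibitem[Audenaert(2007)]{audenaert2007}
K.~M.~R. Audenaert. A sharp continuity estimate for the von Neumann entropy. \emph{Journal of Physics A}, 40:8127--8136, 2007.

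\bibitem[Barak et~al.(2011)]{barak2011}
B.~Barak, P.~Raghavendra, and D.~Steurer. Rounding semidefinite programming hierarchies via global correlation. In \emph{Proceedings of FOCS}, 2011.

\bibitem[Borghi(2026a)]{borghi2026a}
G.~Borghi. Chaos propagation in genetic algorithms: An optimal transport approach. arXiv:2601.14169, 2026a.

\bibitem[Borghi(2026b)]{borghi2026b}
G.~Borghi. Convergence of replicator-mutator particle systems via bounded Wasserstein distance. arXiv:2611.24472, 2026b.

\bibitem[Corus et~al.(2018)]{corus2018}
D.~Corus, D.-C. Dang, A.~V. Eremeev, and P.~K. Lehre. Level-based analysis of genetic algorithms and other search processes. \emph{IEEE Transactions on Evolutionary Computation}, 22(5):707--719, 2018.

\bibitem[Delarue and Tse(2025)]{delarue2025}
F.~Delarue and A.~Tse. Uniform in time weak propagation of chaos on the torus. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 2025.

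\bibitem[Dudley(1969)]{dudley1969}
R.~M. Dudley. The speed of mean Glivenko--Cantelli convergence. \emph{Annals of Mathematical Statistics}, 40(1):40--50, 1969.

\bibitem[Eldan(2020)]{eldan2020}
R.~Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probability Theory and Related Fields}, 176:737--755, 2020.

\bibitem[Fan(1953)]{fan1953}
K.~Fan. Minimax theorems. \emph{Proceedings of the National Academy of Sciences}, 39(1):42--47, 1953.

\bibitem[Graham and M\'el\'eard(1997)]{graham1997}
C.~Graham and S.~M\'el\'eard. Stochastic particle approximations for generalized Boltzmann models and convergence estimates. \emph{Annals of Probability}, 25(1):115--132, 1997.

\bibitem[Jain et~al.(2019)]{jain2019}
V.~Jain, F.~Koehler, and A.~Risteski. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. In \emph{Proceedings of STOC}, 2019.

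\bibitem[Lin et~al.(1996)]{lin1996}
Y.~Lin, E.~D. Sontag, and Y.~Wang. A smooth converse Lyapunov theorem for robust stability. \emph{SIAM Journal on Control and Optimization}, 34(1):124--160, 1996.

\bibitem[Malo et~al.(2026)]{malo2026}
P.~Malo, L.~Viitasaari, P.~Nummi, A.~Suominen, A.~Sinha, and O.~Tahvonen. Operator calculus for population-based optimization: Modular convergence and finite-population guarantees. arXiv:2606.14289, 2026.

\bibitem[McDiarmid(1989)]{mcdiarmid1989}
C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem[Mischler and Mouhot(2013)]{mischler2013}
S.~Mischler and C.~Mouhot. Kac's program in kinetic theory. \emph{Inventiones Mathematicae}, 193:1--147, 2013.

\bibitem[Montanari(2008)]{montanari2008}
A.~Montanari. Estimating random variables from random sparse observations. \emph{European Transactions on Telecommunications}, 19(4):385--403, 2008.

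\bibitem[Peet and Papachristodoulou(2012)]{peet2012}
M.~M. Peet and A.~Papachristodoulou. A converse sum of squares Lyapunov result with a degree bound. \emph{IEEE Transactions on Automatic Control}, 57(9):2281--2293, 2012.

\bibitem[Rabani et~al.(1998)]{rabani1998}
Y.~Rabani, Y.~Rabinovich, and A.~Sinclair. A computational view of population genetics. \emph{Random Structures \& Algorithms}, 12(4):313--334, 1998.

\bibitem[Raghavendra and Tan(2012)]{raghavendra2012}
P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{Proceedings of SODA}, 2012.

\bibitem[Russo and Zou(2016)]{russo2016}
D.~Russo and J.~Zou. Controlling bias in adaptive data analysis using information theory. In \emph{Proceedings of AISTATS}, 2016.

\bibitem[Tobasco et~al.(2018)]{tobasco2018}
I.~Tobasco, D.~Goluskin, and C.~R. Doering. Optimal bounds and extremal trajectories for time averages in nonlinear dynamical systems. \emph{Physics Letters A}, 382(6):382--386, 2018.

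\bibitem[Villani(2009)]{villani2009}
C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem[Willems(1972)]{willems1972}
J.~C. Willems. Dissipative dynamical systems, Part I: General theory. \emph{Archive for Rational Mechanics and Analysis}, 45:321--351, 1972.

\bibitem[Xu and Raginsky(2017)]{xu2017}
A.~Xu and M.~Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. In \emph{Advances in Neural Information Processing Systems}, 2017.

\end{thebibliography}
\end{document}
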